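\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,paralist}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\miss}{miss}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\eps}{\varepsilon}
\newcommand{\maxSMTI}{\textsc{Max-SMTI}\xspace}
\newcommand{\maxHRT}{\textsc{Max-HRT}\xspace}
\newcommand{\maxASM}{\textsc{Max-ASM}\xspace}
\newcommand{\minBP}{\textsc{Min-BP-SMI}\xspace}
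\newcommand{\fpt}{\textsf{FPT}\xspace}
\newcommand{\fptas}{\textsf{FPT-AS}\xspace}
\newcommand{\np}{\textsf{NP}\xspace}
\newcommand{\wone}{\textsf{W}[1]\xspace}

\title{\textsf{FPT}-Approximability of Maximum Stable Matching with Ties:\\ A Classification of Minor-Monotone Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which minor-monotone parameters allow an \fpt-approximation scheme for a largest weakly stable matching in a two-sided market with ties.
A parameter may depend on the acceptability graph and on the set of agents with ties.
Assuming $\mathsf{P}\ne\mathsf{NP}$, we prove the following.
\begin{inparaenum}[(1)]
\item For one-to-one markets (\maxSMTI), a scheme exists if and only if the parameter bounds the order of clique minors in which every branch set contains an agent with ties.
\item With capacities (\maxHRT), a scheme exists if and only if the parameter bounds the order of clique minors in the components that contain an agent with ties.
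In particular, a single tie at a single hospital already rules out a PTAS.
\end{inparaenum}

The first result contains the scheme of Chen, Roy, and Simola for the number of agents with ties.
Both results cover treewidth, for which the exact problem is \wone-hard, and give efficient PTASs on planar and minor-free graphs.
For treewidth~$\tw$, our scheme takes $(\tw/\eps)^{O(\tw)}n^{O(1)}$ time, and the exponent of $1/\eps$ is optimal up to a constant factor under the Exponential Time Hypothesis.
The schemes for treewidth and minor-free graphs allow arbitrary capacities on both sides and any prescribed budget of blocking pairs, which is never exceeded.
\end{abstract}

\section{Introduction}
Clearinghouses that assign students to schools or residents to hospitals usually require a stable matching, in which no two agents would both gain by pairing up.
Gale and Shapley~\cite{GS} showed how to compute one efficiently.
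Preferences often contain ties, for instance because a school sorts its applicants into a few priority classes.
When the lists are also incomplete, the way the ties are broken can change the number of matched agents by a factor of two.

Finding a largest stable matching is called \maxSMTI in one-to-one markets, and \maxHRT when the agents of one side have capacities.
Already \maxSMTI is \np-hard~\cite{MIIMM} and has no PTAS unless $\mathsf{P}=\mathsf{NP}$~\cite{HIMY}.
It is also \wone-hard with respect to the number of ties~\cite{MS} and to the treewidth of the acceptability graph~\cite{GSZ}.
A related problem, \minBP, asks for a matching of a prescribed size with as few blocking pairs as possible~\cite{BMM}.

Chen, Roy, and Simola~\cite{CRS} proposed to attack these problems by combining approximation with fixed-parameter tractability.
They proved that \minBP is \wone-hard to approximate within any computable function of the number of blocking pairs.
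For \maxSMTI they gave an \fpt-approximation scheme (\fptas) with respect to the number~$\tau$ of agents with ties, and they named the search for suitable parameters as a challenge.

Their scheme rests on the fact that every stable matching is within $\tau$ pairs of the optimum.
This fact does not help when most agents have ties, and it fails when one agent can have many partners.
We ask which parameters allow an \fptas in these situations, and we answer the question for all parameters that are monotone under taking minors.

\subsection{Our Contributions}
Call an agent \emph{tied} if its preference list contains a tie.
Let $h$ be the largest order of a clique minor of the acceptability graph in which every branch set contains a tied agent.
Let $h^*$ be the largest order of a clique minor in a component that contains a tied agent.
Then $h\le\tau$ and $h\le h^*\le\tw+1$.

Our main result (Theorem~\ref{thm:class}) is that, unless $\mathsf{P}=\mathsf{NP}$, a minor-monotone parameter allows an \fptas for \maxSMTI exactly when it bounds~$h$, and for \maxHRT exactly when it bounds~$h^*$.
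For every other minor-monotone parameter, some fixed value of the parameter already excludes a PTAS.
The classification follows from four results, in which $n$ is the number of agents and $1-\eps$ is the approximation factor.

\begin{compactitem}[--]
\item \maxHRT has no PTAS unless $\mathsf{P}=\mathsf{NP}$, even if the whole instance contains one tie (Theorem~\ref{thm:hard}).
So the scheme for~$\tau$ does not extend to capacities.
\item There is an \fptas for treewidth with running time $(\tw/\eps)^{O(\tw)}n^{O(1)}$ (Theorem~\ref{thm:tw}).
It allows ties and capacities on both sides, as well as any budget of blocking pairs.
Under the Exponential Time Hypothesis (ETH), the exponent of $1/\eps$ cannot be lowered to $o(\tw)$.
\item In the same generality, there is a scheme with running time $(1/\eps)^{f(t)/\eps}n^{O(1)}$ for $K_t$-minor-free acceptability graphs (Theorem~\ref{thm:minor}).
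\item \maxSMTI has an \fptas for~$h$ (Theorem~\ref{thm:rooted}).
The same theorem gives \maxSMTI an efficient PTAS on every subgraph-closed class with strongly sublinear separators.
\end{compactitem}

As special cases, \maxHRT has an \fptas for the number of hospitals and, when agents lie in the plane and travel a bounded distance, for the local density of hospitals (Corollary~\ref{cor:geo}).
We also obtain a bicriteria scheme for \minBP on graphs of small treewidth and on minor-free graphs.
It loses at most an $\eps$-fraction of the prescribed size and uses no more blocking pairs than the optimum (Corollary~\ref{cor:bp}).

Two facts about stable matchings drive the algorithms.
First, stability can be replaced by a penalty.
Any set of edges can be turned into a stable matching at a loss of one pair per unit of exceeded capacity and one pair per ``envy pair'' (Lemma~\ref{lem:repair}).
The repair may change the matching everywhere, but its cost in size stays bounded.
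Second, in a sparse market, the ranks of the agents' worst partners in a suitable optimal solution add up to $O(\OPT)$, however long the lists are (Claim~\ref{cl:ranks}).
This leaves only logarithmically many cutoffs to consider for each agent.

\subsection{Related Work}
McDermid~\cite{McD} gave a polynomial-time factor-$\frac23$ approximation for \maxSMTI, which is optimal under a strong form of the Unique Games Conjecture~\cite{DMM}.
Adil et al.~\cite{AGRSZ} gave exact algorithms parameterized by the solution size, including a subexponential one for planar graphs.
Miyazaki and Tamaki~\cite{MT} recently obtained a running time that is single-exponential in the number of agents.
Gupta, Saurabh, and Zehavi~\cite{GSZ} showed that \maxSMTI can be solved in $n^{O(\tw)}$ time but, under ETH, not in $f(\tw)n^{o(\tw)}$ time.
Bredereck et al.~\cite{BHKN} extended the \wone-hardness to treedepth and feedback vertex number, and gave an exact \fpt-algorithm for tree-cut width.
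To our knowledge, neither an \fptas for treewidth nor a PTAS for planar graphs has been published, even without capacities.

We use several known ideas.
Matchings with no blocking pair among their matched agents go back to Tan~\cite{Tan}, and Lin et al.~\cite{LMMP} use them in the presence of ties under the name \emph{internally stable}.
Lemma~\ref{lem:repair} is a quantitative statement about this notion that allows capacities and violations.
Describing matchings by cutoffs is standard; see, e.g.,~\cite{AL}.
Dynamic programming with rounded counters on a shallow decomposition is due to Lampis~\cite{Lam}.
The passage from treewidth to excluded minors follows Baker~\cite{Bak} and Demaine et al.~\cite{DHK}.
Our separator procedure adapts that of Plotkin, Rao, and Smith~\cite{PRS} to rooted minors and vertex covers, and we apply it recursively in the manner of Lipton and Tarjan~\cite{LT}.

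\section{Preliminaries}
We write $[t]=\{1,\dots,t\}$ and $x^+=\max\{x,0\}$.
Throughout, $0<\eps\le\frac12$.

\paragraph{Markets and stable matchings.}
A \emph{market}~$I$ consists of a simple bipartite \emph{acceptability graph} $G=(V,E)$ on $n$ agents and, for each agent~$v$, a capacity $q_v\in[n]$ and a weak order~$\succeq_v$ on the edges at~$v$.
In preference lists we identify an edge with its other endpoint.
``Prefers'' always means ``strictly prefers''.
We denote by $\rank_v(e)$ the number of edges that $v$ prefers to~$e$.
An agent is \emph{tied} if it is indifferent between two distinct edges.
The set of tied agents is~$T$, and $\tau=|T|$.
For $X\subseteq V$, the submarkets $I[X]$ and $I-X$ inherit preferences and capacities.

For $M\subseteq E$, let $M(v)$ be the set of edges of~$M$ at~$v$, and let $V(M)=\{v\mid M(v)\neq\emptyset\}$.
We call $M$ a \emph{matching} if $|M(v)|\le q_v$ for all~$v$.
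Under a matching~$M$, agent~$v$ \emph{rejects} an incident edge $e\notin M$ if $|M(v)|=q_v$ and $f\succeq_v e$ for all $f\in M(v)$.
An edge outside~$M$ that neither endpoint rejects is a \emph{blocking pair}.
A matching without blocking pairs is (weakly) \emph{stable}.
A stable matching can always be found in polynomial time by breaking ties and running deferred acceptance~\cite{GS,Man}.

\paragraph{Problem definitions.}
Our most general problem is the following.
\begin{center}
\begin{minipage}{0.94\linewidth}
\textsc{Maximum Almost Stable Matching} (in short \maxASM)\\
\textbf{Input:} A market~$I$ and an integer $\beta\ge0$.\\
\textbf{Task:} Find a largest matching with at most $\beta$ blocking pairs.
\end{minipage}
\end{center}
We denote the optimum by $\OPT_\beta(I)$ and put $\OPT(I)=\OPT_0(I)$.
\maxHRT is the case in which $\beta=0$ and all agents of one side, the \emph{residents}, have capacity one.
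The other agents are then called \emph{hospitals}.
\maxSMTI is the case in which $\beta=0$ and all capacities are one.

\paragraph{Fixed-parameter approximability.}
An \fptas for a parameter~$p$ is an algorithm that, given an instance and~$\eps$, returns a feasible solution of size at least $1-\eps$ times the optimum in $f(p,\eps)n^{O(1)}$ time.
An \emph{efficient PTAS} does so in $f(\eps)n^{O(1)}$ time.
All our algorithms are deterministic.
The functions~$f$ are computable, except that in Theorem~\ref{thm:class} this depends on the parameter, as stated there.
For tree decompositions and other background we refer to Cygan et al.~\cite{Cyg}.

\paragraph{Minor-monotone parameters.}
A \emph{marked graph} is a graph together with a set of marked vertices.
The marked graph of a market is $(G,T)$.

\begin{definition}
A \emph{minor} of a marked graph is obtained by deleting vertices or edges, removing marks, and contracting edges.
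A contracted vertex is marked if at least one of the two endpoints was.
A function from marked graphs to non-negative integers is a \emph{minor-monotone parameter} if it is invariant under isomorphism and never increases under these operations.
\end{definition}

Examples are $\tau$, treewidth, treedepth, feedback vertex number, genus, and all sums and minima of such parameters.

\begin{definition}
A \emph{clique model} of order~$t$ is a family of $t$ pairwise disjoint, pairwise adjacent, connected vertex sets, called \emph{branch sets}.
It is \emph{rooted} if every branch set contains a marked vertex.
It has \emph{depth}~$r$ if every branch set induces a graph of radius at most~$r$.
We let $h$ be the largest order of a rooted clique model, and $h^*$ the largest order of a clique model in a component with a marked vertex.
Both are zero if no vertex is marked.
\end{definition}

For $t\ge1$, we have $h\ge t$ exactly when $K_t$ with all vertices marked is a minor.
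A clique model can be extended to cover its component, so $h^*\ge t$ exactly when $K_t$ with one marked vertex is a minor.

The parameter $h$ can be small while $\tau$ and $h^*$ are both large.
For example, suppose that $s$ agents separate a planar part with arbitrary ties from an arbitrary part without ties.
A branch set of a rooted model that avoids these $s$ agents lies in the planar part, so $h\le s+4$.

\section{\textsf{FPT} Inapproximability of \textsc{Max-HRT}}
We first show that the number of ties is of no help once capacities are allowed.
In the reduction, one indifferent hospital decides which residents enter an otherwise strict market, and this decision encodes a truth assignment.

\begin{theorem}\label{thm:hard}
There is a constant $\gamma_0>0$ such that, for instances of \maxHRT with $P$ residents, it is \np-hard to distinguish $\OPT=P$ from $\OPT\le(1-\gamma_0)P$.
This holds even if the list of one hospital is a single tie, all other agents have strict lists and capacity one, and every resident lists at most three hospitals.
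\end{theorem}

\begin{proof}
Consider formulas with $\hat n$ variables and $\hat m=5\hat n/3$ clauses, where each clause has three literals on distinct variables and each variable occurs in five clauses.
By Feige~\cite{Fei}, for some $\gamma>0$ it is \np-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\hat m$ clauses.

\paragraph{Agents.}
For each literal~$\ell$, create residents $a_\ell,d_\ell$ and a hospital~$w_\ell$.
For each variable~$x$, create a hospital~$y_x$.
For each clause~$C$, create a hospital~$y_C$ and residents $b_{\ell,C}$ for $\ell\in C$.
These hospitals have capacity one.
Finally, create a hospital~$z$ of capacity $\hat n+2\hat m$.
The number of residents and the total capacity of the hospitals both equal $P=4\hat n+3\hat m=27\hat m/5$.

\paragraph{Preferences.}
Hospital~$z$ is indifferent among all residents $a_\ell$ and $b_{\ell,C}$.
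The other lists are as follows, where $x$ is the variable of~$\ell$ and angle brackets denote any strict order.
\begin{align*}
a_\ell&\colon z\succ w_\ell, & w_\ell&\colon a_\ell\succ\langle b_{\ell,C}\mid C\ni\ell\rangle\succ d_\ell,\\
b_{\ell,C}&\colon z\succ w_\ell\succ y_C, & y_C&\colon\langle b_{\ell,C}\mid\ell\in C\rangle,\\
d_\ell&\colon w_\ell\succ y_x, & y_x&\colon d_x\succ d_{\neg x}.
\end{align*}

\begin{claim}
If the formula is satisfiable, then there is a stable matching of size~$P$.
\end{claim}
\begin{claimproof}
Fix a satisfying assignment.
For a true literal~$\ell$ with variable~$x$, match $a_\ell$ to $w_\ell$ and $d_\ell$ to~$y_x$.
For a false literal~$\ell$, match $a_\ell$ to $z$ and $d_\ell$ to~$w_\ell$.
For each clause~$C$, choose a true literal $\ell\in C$, match $b_{\ell,C}$ to~$y_C$, and match the other two residents of~$C$ to~$z$.
All residents are matched, and $z$ is full.
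Every hospital that some resident prefers to its partner is either $z$, or $w_\ell$ for a true literal~$\ell$.
The former is indifferent and the latter holds its first choice, so no pair blocks.
\end{claimproof}

\begin{claim}
If there is a stable matching of size $P-g$, then some assignment violates at most $6g$ clauses.
\end{claim}
\begin{claimproof}
There are $g$ unmatched residents and $g$ free seats.
Call a literal~$\ell$ \emph{active} if $d_\ell$ is not matched to~$w_\ell$.
Call a variable~$x$ \emph{bad} if both its literals are active.
In that case $d_x$ or $d_{\neg x}$ is unmatched, so at most $g$ variables are bad.
Set $x$ to true exactly when the literal~$x$ is active.
Then an active literal is true unless its variable is bad.

Suppose that $y_C$ is matched to $b_{\ell,C}$.
By stability, $w_\ell$ holds a resident whom it prefers to $b_{\ell,C}$, so $\ell$ is active.
Hence, if $C$ is violated, then $y_C$ is empty or $C$ contains a bad variable.
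There are at most $g+5g$ such clauses.
\end{claimproof}

In a no-instance, therefore, $g\ge\gamma\hat m/6\ge\gamma P/33$.
We take $\gamma_0=\gamma/33$.
\end{proof}

\section{\textsf{FPT}-approximability of \textsc{Max-ASM}}
In this section, ties, capacities, and the budget~$\beta$ are arbitrary.
We first show how to repair an approximate solution, and then treat treewidth and excluded minors.

\subsection{Repairing a Set of Edges}
Let $M\subseteq E$ be any set of edges.
An edge $e=\{u,v\}\notin M$ is an \emph{envy pair} of~$M$ if $u$ prefers $e$ to some edge of~$M(u)$ and $v$ prefers $e$ to some edge of~$M(v)$.
Both ends of an envy pair lie in $V(M)$, and every envy pair of a matching is a blocking pair.
Let $\env(M)$ be the number of envy pairs, and define
\[
\ov(M)=\sum_{v\in V}\bigl(|M(v)|-q_v\bigr)^+,\qquad
\val_\beta(M)=|M|-\ov(M)-\bigl(\env(M)-\beta\bigr)^+ .
\]

\begin{lemma}\label{lem:repair}
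Given $M\subseteq E$ and~$\beta$, one can compute in polynomial time a matching~$N$ that has at most $\min\{\beta,\env(M)\}$ blocking pairs and satisfies $|N|\ge\val_\beta(M)$.
Consequently, $\OPT_\beta(I)=\max_{M\subseteq E}\val_\beta(M)$.
\end{lemma}

\begin{proof}
Delete from the market a set~$B$ of $\min\{\beta,\env(M)\}$ envy pairs of~$M$.
Break all ties so that, within each tie, the edges of~$M$ come first.
Let $N$ be any stable matching of the resulting strict market~$I'$.
An edge that is rejected under~$N$ in~$I'$ is also rejected in~$I$, so only edges of~$B$ can block~$N$ in~$I$.

Every edge of $M\setminus N$ belongs to~$I'$.
Assign it to an endpoint that rejects it under~$N$ in~$I'$, and let $S$ be the set of agents that receive an edge.
Each $v\in S$ has $|N(v)|=q_v$, and hence
\[
|M(v)\setminus N|\le|N(v)\setminus M|+\bigl(|M(v)|-q_v\bigr)^+ .
\]
Summing over~$S$ gives $|M\setminus N|\le|N\setminus M|+b+\ov(M)$, where $b$ is the number of edges of $N\setminus M$ with both ends in~$S$.
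In~$I'$, both ends of such an edge prefer it to one of their edges in~$M$.
By the tie-breaking rule, they also do so in~$I$.
The edge is therefore an envy pair of~$M$ outside~$B$.
Thus $b\le(\env(M)-\beta)^+$, and $|N|\ge\val_\beta(M)$.

The last statement follows because a matching~$M$ with at most $\beta$ blocking pairs has $\val_\beta(M)=|M|$.
\end{proof}

In a market without ties and with $\beta=0$, the proof applies to every stable matching~$N$.
This recovers the classical fact that all stable matchings of such a market have the same size.
The lemma also lets us remove agents and put them back.

\begin{lemma}\label{lem:delete}
Let $X\subseteq V$.
\begin{compactenum}[(i)]
\item If $M$ is a matching of~$I$ with at most $\beta$ blocking pairs, then $\OPT_\beta(I-X)\ge|M|-\sum_{x\in X}|M(x)|$.
\item A matching of $I-X$ with at most $\beta$ blocking pairs can be turned in polynomial time into a matching of~$I$ that is at least as large and has at most $\beta$ blocking pairs.
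\end{compactenum}
\end{lemma}

\begin{proof}
For (i), let $M'$ consist of the edges of~$M$ that avoid~$X$.
Every envy pair of~$M'$ in $I-X$ is an envy pair of~$M$, so there are at most~$\beta$ of them.
Apply Lemma~\ref{lem:repair} to $M'$ in $I-X$.
For (ii), the given matching has the same envy pairs in~$I$ as in $I-X$, because it leaves the agents of~$X$ unmatched.
Apply Lemma~\ref{lem:repair} in~$I$.
\end{proof}

\subsection{Treewidth}
The natural exact dynamic program remembers, for each agent in a bag, the rank of its worst partner and its number of partners.
We round both quantities and use Lemma~\ref{lem:repair} to remove the resulting violations.

\begin{theorem}\label{thm:tw}
\maxASM admits an \fptas with respect to the treewidth~$\tw$ of the acceptability graph, with running time $(\tw/\eps)^{O(\tw)}n^{O(1)}$.
Under ETH, no scheme has running time $f(\tw)(1/\eps)^{o(\tw)}n^{O(1)}$, even for \maxSMTI.
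\end{theorem}

\begin{proof}
For \maxSMTI, a scheme run with $\eps=1/n$ is exact.
The second statement thus follows from the lower bound of Gupta et al.~\cite[Theorem~1]{GSZ}, which excludes exact algorithms with running time $f(\tw)n^{o(\tw)}$ under ETH.

For the algorithm, remove isolated agents and assume $E\neq\emptyset$.
Put $w=\tw\ge1$, $\mu=\OPT_\beta(I)$, and $\delta=\eps/(14w)$.
(The algorithm may use any upper bound $w=O(\tw)$ instead, such as the width of the decomposition computed below.)
Every subgraph of~$G$ with $s$ vertices has at most $ws$ edges.
For a matching~$M$, let $r_v(M)$ be the largest value of $\rank_v$ on $M(v)$, and let $r_v(M)=0$ if $v$ is unmatched.

\begin{claim}\label{cl:ranks}
Some optimal solution~$M^*$ satisfies $\sum_v r_v(M^*)\le6w\mu$.
\end{claim}
\begin{claimproof}
An optimal solution covers at most $2\mu$ agents, so it has at most $2w\mu$ envy pairs.
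Lemma~\ref{lem:repair} turns it into an optimal solution~$M^*$ with at most $2w\mu$ blocking pairs.

The sum counts the ordered pairs $(v,u)$ such that $v\in V(M^*)$ and $v$ prefers $\{u,v\}$ to its worst edge in~$M^*$.
Since $G[V(M^*)]$ has at most $2w\mu$ edges, at most $4w\mu$ of these pairs have $u\in V(M^*)$.
In every other pair, $u$ is unmatched and $\{u,v\}$ blocks~$M^*$.
There are at most $2w\mu$ such pairs.
\end{claimproof}

\paragraph{Rounding the cutoffs.}
Define $p_1=1$ and $p_{i+1}=\lfloor(1+\delta)p_i\rfloor+1$.
List the edges at each agent~$v$ as $e^v_1,e^v_2,\dots$ from best to worst, ordering ties arbitrarily, and let
\[
\Gamma_v=\{\rank_v(e^v_{p_i})\mid p_i\le\deg(v)\}.
\]
Then $|\Gamma_v|=O(\delta^{-1}\log n)$.
A \emph{cutoff vector}~$c$ chooses $c_v\in\Gamma_v$ for every agent~$v$.
An edge $e=\{u,v\}$ is \emph{$c$-admissible} if $\rank_u(e)\le c_u$ and $\rank_v(e)\le c_v$.
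It is \emph{$c$-critical} if both inequalities are strict.
Let $\miss_c(M)$ be the number of $c$-critical edges outside~$M$.
If all edges of~$M$ are $c$-admissible, then every envy pair of~$M$ is $c$-critical, so
\begin{equation}\label{eq:miss}
\env(M)\le\miss_c(M).
\end{equation}

\begin{claim}\label{cl:cutoffs}
There are a cutoff vector~$c$ and a matching~$M'$ of $c$-admissible edges such that $(1-6w\delta)\mu\le|M'|\le\mu$ and $\miss_c(M')\le\beta+6w\delta\mu$.
\end{claim}
\begin{claimproof}
Take $M^*$ from Claim~\ref{cl:ranks} and write $r_v=r_v(M^*)$.
In the list of~$v$, the edges of rank~$r_v$ occupy the positions $r_v+1,\dots,s_v$ for some $s_v>r_v$.
Let $p$ be the largest $p_i$ with $p_i\le s_v$, and put $c_v=\rank_v(e^v_p)$.
Then $c_v\le r_v$ and $s_v\le(1+\delta)p$.

If $p>r_v$, then $c_v=r_v$, and no edge of $M^*(v)$ has rank above~$c_v$.
If $p\le r_v$, then the edges of $M^*(v)$ with rank above~$c_v$ lie in the positions $p+1,\dots,s_v$, so there are at most $\delta p\le\delta r_v$ of them.
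Remove these edges for every~$v$, and call the result~$M'$.
All its edges are $c$-admissible, and at most $6w\delta\mu$ edges were removed.

Since $c_v\le r_v$ for all~$v$, a $c$-critical edge outside~$M^*$ is an envy pair of~$M^*$.
There are at most $\beta$ of these.
Every other edge counted by $\miss_c(M')$ is one of the removed edges.
\end{claimproof}

\paragraph{Rounding the numbers of partners.}
We now search over all cutoff vectors, allowing the capacities to be exceeded slightly.

\begin{claim}\label{cl:dp}
In $(w/\delta)^{O(w)}n^{O(1)}$ time one can compute a list of polynomially many sets $M\subseteq E$, each with $|M(v)|\le(1+\delta)q_v$ for all~$v$, that has the following property.
For every cutoff vector~$c$ and every matching~$M'$ of $c$-admissible edges, some listed set~$M$ satisfies $|M|=|M'|$ and $\env(M)\le\miss_c(M')$.
\end{claim}
\begin{claimproof}
Compute a tree decomposition of width $O(w)$ in $2^{O(w)}n^{O(1)}$ time~\cite{Cyg}.
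Convert it into a rooted binary one of width $O(w)$ and depth $O(\log n)$~\cite{BH}.
Assign every edge to one node whose bag contains both its ends.
Below each node, attach a balanced binary tree of copies of its bag, and move the edges of that node to distinct leaves of this tree.
Now every node~$t$ has at most three children, a bag~$B_t$ of size $O(w)$, and a set~$E_t$ of at most one assigned edge.
The tree has polynomial size and $D=O(\log n)$ levels.

Put $\eta=\delta/(2D)$ and $\Lambda=\{0\}\cup\{\lfloor(1+\eta)^i\rfloor\mid i\ge0\}$.
For an integer $x\ge0$, let $\lceil x\rceil_\Lambda$ be the least element of~$\Lambda$ that is at least~$x$.
Then $x\le\lceil x\rceil_\Lambda\le(1+\eta)x$.
For a set $M\subseteq E$, a node~$t$, and $v\in B_t$, define
\[
\lambda_t(v)=\Bigl\lceil\,|M(v)\cap E_t|+\sum_{t'\text{ child of }t,\ v\in B_{t'}}\lambda_{t'}(v)\Bigr\rceil_\Lambda .
\]
The bags containing~$v$ form a subtree.
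Without rounding, the recurrence therefore computes the number $m_t(v)$ of edges of $M(v)$ assigned to~$t$ or its descendants.
By induction on the height of~$t$,
\[
m_t(v)\le\lambda_t(v)\le(1+\eta)^Dm_t(v)\le(1+\delta)m_t(v).
\]
Say that $M$ \emph{passes the test at~$t$} if $\lambda_t(v)\le(1+\delta)q_v$ for all $v\in B_t$.
Every matching passes all tests.
Conversely, if $M$ passes all tests, then the test at the topmost bag containing~$v$ gives $|M(v)|\le(1+\delta)q_v$.

A \emph{partial solution} at~$t$ chooses cutoffs for the agents occurring in the subtree of~$t$, and a set of admissible edges assigned to this subtree, such that all tests in the subtree are passed.
Its \emph{signature} consists of
\begin{compactitem}[--]
\item the values $c_v$ and $\lambda_t(v)$ for $v\in B_t$,
\item the number of chosen edges, and
\item the number of critical edges that are assigned to the subtree and are not chosen.
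\end{compactitem}
An agent that occurs both inside and outside the subtree of a child~$t'$ lies in $B_t\cap B_{t'}$.
So the partial solutions at~$t$ arise exactly as follows: choose cutoffs on~$B_t$, choose a partial solution for each child that agrees with these cutoffs, and decide on the edge in~$E_t$, subject to admissibility and the test at~$t$.
These conditions and the new signature depend on the children's partial solutions only through their signatures.
We can thus compute all attainable signatures bottom-up, keeping one partial solution for each.

At the root, list one edge set for each attainable pair of values of the two counters.
The pair $(|M'|,\miss_c(M'))$ is attainable, and by~\eqref{eq:miss} the set listed for it is as required.

Each $\lambda_t(v)$ lies in $\Lambda\cap[0,2n]$, a set of size $O(\delta^{-1}\log^2n)$.
The running time is therefore $(\delta^{-1}\log n)^{O(w)}n^{O(1)}$.
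This is within the claimed bound, since $(\ln n)^j\le j!\cdot n$ for every integer $j\ge0$.
\end{claimproof}

By Claims~\ref{cl:cutoffs} and~\ref{cl:dp}, the list contains a set~$M$ with $(1-6w\delta)\mu\le|M|\le\mu$ and $\env(M)\le\beta+6w\delta\mu$.
An agent~$v$ whose capacity is exceeded has excess at most $\delta q_v\le\delta|M(v)|$, so $\ov(M)\le2\delta\mu$.
Hence
\[
\val_\beta(M)\ge(1-6w\delta-2\delta-6w\delta)\mu\ge(1-\eps)\mu .
\]
We apply Lemma~\ref{lem:repair} to a listed set of largest value and return the result.
\end{proof}

\subsection{Excluded Minors}
We use the following decomposition theorem of DeVos et al.~\cite{DeV} and Demaine et al.~\cite{DHK}.
For every~$t$ there is a computable constant~$c_t$ such that, for every $k\ge2$, the vertices of a $K_t$-minor-free graph~$G$ can be partitioned into sets $X_1,\dots,X_k$ with $\tw(G-X_i)\le c_tk$ for all~$i$.
The partition is computed from the Robertson--Seymour decomposition of~$G$.
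With the algorithm of Grohe et al.~\cite{GKR} for that decomposition, this takes $f(t)(kn)^{O(1)}$ time for a computable function~$f$.

\begin{theorem}\label{thm:minor}
There is a computable function~$f$ such that \maxASM on $K_t$-minor-free acceptability graphs can be approximated to factor $1-\eps$ in $(1/\eps)^{f(t)/\eps}n^{O(1)}$ time.
For $\beta=0$, and in particular for \maxHRT, there is an \fptas with respect to~$h^*$.
\end{theorem}

\begin{proof}
Compute the partition for $k=\lceil4/\eps\rceil$.
For each~$i$, apply Theorem~\ref{thm:tw} to $I-X_i$ with error $\eps/2$, and turn the result into a solution of~$I$ by Lemma~\ref{lem:delete}(ii).
Return the largest of these solutions.
The running time follows from $\tw(G-X_i)=O(c_t/\eps)$.

Let $M$ be an optimal solution of~$I$.
The sets~$X_i$ are disjoint and $\sum_v|M(v)|=2|M|$, so some~$i$ satisfies $\sum_{x\in X_i}|M(x)|\le\eps|M|/2$.
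By Lemma~\ref{lem:delete}(i), the solution for this~$i$ has size at least $(1-\eps/2)^2|M|\ge(1-\eps)|M|$.

If $\beta=0$, the components can be treated separately.
In a component without tied agents, every stable matching is optimal.
All other components are $K_{h^*+1}$-minor-free, and $h^*$ can be found by fixed-parameter minor testing~\cite{Cyg}.
\end{proof}

\begin{corollary}\label{cor:bp}
Suppose that a market has a matching of size~$k$, and let $\beta^*$ be the least number of blocking pairs of a matching of size at least~$k$.
Given $k$, one can find a matching of size at least $(1-\eps)k$ with at most $\beta^*$ blocking pairs in $(\tw/\eps)^{O(\tw)}n^{O(1)}$ time.
If the acceptability graph is $K_t$-minor-free, this is also possible in $(1/\eps)^{f(t)/\eps}n^{O(1)}$ time.
\end{corollary}

\begin{proof}
Run the respective scheme for $\beta=0,1,\dots,|E|$, and return the first matching of size at least $(1-\eps)k$.
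This happens at $\beta=\beta^*$ at the latest.
\end{proof}

\begin{corollary}\label{cor:geo}
\maxHRT admits an \fptas with respect to the number of hospitals.
If the agents are given as points in the plane and all acceptable pairs are at distance at most one, then it admits an \fptas with respect to the largest number~$\sigma$ of hospitals in an axis-parallel unit square.
\end{corollary}

\begin{proof}
The hospitals form a vertex cover, so their number bounds the treewidth.

For the second statement, let $k=\lceil4/\eps\rceil$, and let $X_i$ consist of the hospitals at points $(x,y)$ with $\lfloor x/2\rfloor\equiv i\pmod k$.
The hospitals of a component of $G-X_i$ lie in one vertical strip of width less than $2k$ with integer borders.
For each integer~$j$, form a bag from those with $y\in[j,j+3)$.
Each bag has at most $6k\sigma$ hospitals, and the neighbors of each resident lie in one bag.
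Arrange these bags in a path and attach one further bag for each resident.
This shows that $\tw(G-X_i)\le6k\sigma$.
The sets~$X_i$ are disjoint, so the proof of Theorem~\ref{thm:minor} applies.
\end{proof}

For completeness, we check that approximation is needed already on planar graphs.
The reduction is in the spirit of the vertex cover reduction of Halld\'orsson et al.~\cite{HIMY}.

\begin{proposition}
\maxSMTI is \np-hard on planar acceptability graphs.
\end{proposition}

\begin{proof}
\textsc{Independent Set} is \np-hard on planar graphs of maximum degree three~\cite{GJ}.
Subdivide every edge twice, which raises the independence number by the number of original edges.
Orient each resulting three-edge path from one end to the other, and call the digraph~$F$.
Every arc has a tail of out-degree one or a head of in-degree one.

Replace each vertex~$v$ by a path $v_1\dots v_6$ of agents, and each arc $(u,v)$ by an \emph{arc edge} $u_2v_5$.
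The result is bipartite.
It is planar because the outgoing arcs at a vertex of degree at most three are consecutive in the embedding.
Agent $v_2$ has a strict list with $v_3$ first and $v_1$ last.
Agent $v_5$ has a strict list with $v_4$ first and $v_6$ last.
Agents $v_3$ and $v_4$ are indifferent between their two neighbors.
Only arc edges can be envy pairs, and by Lemma~\ref{lem:repair}, $\OPT$ is the largest size of a matching without envy pairs.

Given an independent set~$S$ of~$F$, take $v_1v_2,v_3v_4,v_5v_6$ for $v\in S$, and $v_2v_3,v_4v_5$ for $v\notin S$.
This matching has size $2|V(F)|+|S|$ and no envy pair.

Conversely, take a matching without envy pairs.
If it contains an arc edge $u_2v_5$, replace this edge by $u_1u_2$ when $u$ has out-degree one, and by $v_5v_6$ otherwise.
No envy pair arises, because the rematched agent's only arc edge now has an unmatched end.
When no arc edge is left, the vertices whose paths contain three matching edges form an independent set.
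So $\OPT$ equals $2|V(F)|$ plus the independence number of~$F$.
\end{proof}

\section{\textsf{FPT}-approximability of \textsc{Max-SMTI}}
In this section all capacities are one and $\beta=0$.
We show that it is then enough to exclude \emph{rooted} clique models, so the acceptability graph may be dense.
The idea is to remove a few agents so that every remaining component has a small vertex cover or a small proportion of tied agents.
For components of the second kind we use the following variant of a bound of Chen et al.~\cite{CRS}, in which only matched tied agents are counted.

\begin{lemma}\label{lem:ties}
Every stable matching~$N$ of an instance~$I$ of \maxSMTI satisfies $\OPT(I)\le|N|+|T\cap V(N)|$.
\end{lemma}

\begin{proof}
Let $M$ be a largest stable matching.
Assign each edge of $M\setminus N$ to an endpoint that rejects it under~$N$.
Every agent receives at most one edge, and an agent that receives one is covered by $N\setminus M$.
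If both ends of $e\in N\setminus M$ receive an edge, then both find $e$ at least as good as their edge in~$M$.
Since $e$ does not block~$M$, one of them is tied.
Thus $|M\setminus N|\le|N\setminus M|+|T\cap V(N)|$.
\end{proof}

\begin{theorem}\label{thm:rooted}
Fix an integer $a\ge0$.
Let $I$ be an instance of \maxSMTI, and let $k\ge1$ be such that, for all $r\ge0$, every rooted clique model of depth~$r$ in $(G,T)$ has order at most $k(r+1)^a$.
Then a stable matching of size at least $(1-\eps)\OPT(I)$ can be computed, without knowing~$k$, in $2^{(k/\eps)^{O(1)}}n^{O(1)}$ time.
The hidden constants depend only on~$a$.
In particular, taking $a=0$, \maxSMTI admits an \fptas with respect to~$h$.
\end{theorem}

\begin{proof}
Put $\alpha=1/(2a+3)$.
We first construct separators that halve a given set of tied agents and whose size is sublinear in the size of a vertex cover.

\begin{claim}\label{cl:sep}
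There is a constant~$A$, depending only on~$a$, with the following property.
Given a connected subgraph~$H$ of~$G$, a vertex cover~$C$ of~$H$, and a non-empty set $R\subseteq T\cap C$, one can find in polynomial time a set~$Z$ with $|Z|\le Ak^2|C|^{1-\alpha}$ such that every component of $H-Z$ contains at most $|R|/2$ vertices of~$R$.
\end{claim}
\begin{claimproof}
Define
\[
c=|C|,\quad \ell=\lceil c^\alpha\rceil+1,\quad J=\lfloor2\ell\ln c\rfloor+3,\quad \rho=2J,\quad \omega=k(\rho+1)^a .
\]
The value~$\omega$ is used only in the analysis.
Call a vertex set \emph{heavy} if it contains more than half of~$R$.
We maintain a heavy connected set~$D$, a set~$Y$, and a rooted clique model~$\mathcal K$ disjoint from~$D$, such that
\begin{compactenum}[(i)]
\item every vertex of $H-D$ with a neighbor in~$D$ lies in~$Y$ or in a branch set of~$\mathcal K$;
\item $|Y|\le|C\setminus D|/\ell$;
\item every branch set has radius at most~$\rho$ and at most $1+\omega\rho$ vertices.
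\end{compactenum}
By (iii) and the assumption of the theorem, $\mathcal K$ has at most $\omega$ branch sets.
Initially $D=V(H)$, and $Y$ and $\mathcal K$ are empty.

In each round, we first discard the branch sets that have no neighbor in~$D$.
This preserves (i)--(iii).
We then choose $v\in R\cap D$, measure distances from~$v$ in $H[D]$, and select a non-empty set $Q\subseteq D$ as follows.

\begin{description}
\item[Case 1: All distances are at most $\rho$.]
For every branch set, take a shortest path in $H[D]$ from~$v$ to a neighbor of that branch set.
Let $Q$ consist of $v$ and the vertices of these paths, and add $Q$ to~$\mathcal K$.
The result is a rooted clique model that satisfies~(iii).

\item[Case 2: Some distance exceeds $\rho$.]
For $j\in[J]$, let $L_j$ be the set of vertices of $C\cap D$ at distance $2j-1$ or $2j$.
Every edge between these two levels has an end in~$L_j$.
Hence $L_j\ne\emptyset$, and each component of $H[D\setminus L_j]$ lies entirely at distances at most $2j-1$ or entirely at distances at least~$2j$.

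Put $s_j=\sum_{i\le j}|L_i|$ and $t_j=\sum_{i\ge j}|L_i|$.
If $j\ge2$ and $|L_j|>s_j/\ell$, then $s_j>e^{1/\ell}s_{j-1}$.
Since $1\le s_1\le s_J\le c$, at most $1+\ell\ln c$ indices satisfy $|L_j|>s_j/\ell$.
Symmetrically, at most $1+\ell\ln c$ indices satisfy $|L_j|>t_j/\ell$.
By the choice of~$J$, some~$j$ has $|L_j|\le\min\{s_j,t_j\}/\ell$.
Let $Q=L_j$, and add its vertices to~$Y$.
\end{description}

If $H[D\setminus Q]$ has a heavy component, this component becomes the new~$D$, and (i) still holds.
In Case~1, the set~$Y$ is unchanged.
In Case~2, the new~$D$ avoids all $L_i$ with $i\le j$ or all $L_i$ with $i\ge j$, so $|C\setminus D|$ grows by at least $\min\{s_j,t_j\}\ge\ell|Q|$.
Thus (ii) is preserved in both cases.
Since $D$ shrinks in every round, there are at most $n$ rounds.

If $H[D\setminus Q]$ has no heavy component, we stop and let $Z$ be the union of~$Y$ and all branch sets.
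The set~$Z$ contains $Q$ and all outside neighbors of~$D$.
So every component of $H-Z$ lies inside $D\setminus Q$ or is disjoint from the heavy set~$D$.
In neither case is it heavy.

The last round adds at most $|C\cap D|/\ell$ vertices to~$Y$, so $|Y|\le c/\ell$ at the end.
Therefore
\[
|Z|\le c/\ell+\omega(1+\omega\rho)\le c^{1-\alpha}+k^2(\rho+1)^{2a+1}.
\]
Finally, $\rho+1=O(c^\alpha\log(2c))$, and hence $(\rho+1)^{2a+1}=O(c^{(2a+2)\alpha})=O(c^{1-\alpha})$.
\end{claimproof}

Compute any stable matching~$N$ of~$I$, and put $C=V(N)$, $R=T\cap C$, and $\delta=\eps/6$.
By stability, $C$ is a vertex cover of~$G$.
Moreover, $|C|\le2\OPT(I)$.

\begin{claim}\label{cl:split}
In polynomial time one can find a set~$X$ with $|X|\le\delta|C|$ and a number $1\le s\le(k/\eps)^{O(1)}$ such that every component~$K$ of $G-X$ satisfies $|R\cap K|\le\max\{s,\delta|C\cap K|\}$.
\end{claim}
\begin{claimproof}
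Fix $s\ge1$ and start with $X=\emptyset$.
While some component~$K$ of $G-X$ violates the inequality, apply Claim~\ref{cl:sep} to $G[K]$, $C\cap K$, and $R\cap K$, and add the separator to~$X$.
Each separator is non-empty, so there are at most $n$ steps.

Consider one step, and let $m=|R\cap K|$.
Since $|C\cap K|<m/\delta$, the separator has at most $Ak^2\delta^{-1}m^{1-\alpha}$ vertices.
Charge $Ak^2\delta^{-1}m^{-\alpha}$ to each vertex of $R\cap K$.
From one charge of a fixed vertex to the next, $m$ is at least halved, and $m>s$ at every charge.
The total charge of a vertex is thus at most
\[
\frac{Ak^2\delta^{-1}s^{-\alpha}}{1-2^{-\alpha}} .
\]
This is at most~$\delta$ whenever $s\ge s_0$, for some $s_0=(k/\eps)^{O(1)}$.
We try $s=1,2,4,\dots$ and keep the first run that ends with $|X|\le\delta|C|$.
That run has $s\le2s_0$.
There are $O(\log n)$ runs, because $s\ge n$ gives $X=\emptyset$.
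\end{claimproof}

Let $X'$ consist of the agents in~$X$ and their partners in~$N$, so that $|X'|\le2\delta|C|$.
For a component~$K$ of $G-X$, put $K'=K\setminus X'$.
The market $I-X'$ is the disjoint union of the markets $I[K']$.
Every agent of $C\cap K'$ has its partner in~$K'$.
Hence the edges of~$N$ inside~$K'$ form a stable matching~$N_K$ of $I[K']$.
We choose a stable matching~$M_K$ of $I[K']$ in one of two ways.

\begin{description}
\item[Case 1: $|R\cap K|\le\delta|C\cap K|$.]
Take $M_K=N_K$.
By Lemma~\ref{lem:ties}, $|M_K|\ge\OPT(I[K'])-\delta|C\cap K|$.
\item[Case 2: $|R\cap K|>\delta|C\cap K|$.]
Claim~\ref{cl:split} gives $|R\cap K|\le s$, so $|C\cap K|<s/\delta$.
As $C$ is a vertex cover, both the treewidth and the optimum of $I[K']$ are less than $s/\delta$.
Theorem~\ref{thm:tw} with error $\delta/s$ therefore returns a largest stable matching~$M_K$.
This takes $(s/\delta)^{O(s/\delta)}n^{O(1)}$ time.
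\end{description}

The union of the matchings~$M_K$ is stable in $I-X'$.
By Lemma~\ref{lem:delete}(i), its size is at least
\[
\OPT(I-X')-\delta|C|\ \ge\ \OPT(I)-3\delta|C|\ \ge\ (1-\eps)\OPT(I).
\]
Lemma~\ref{lem:delete}(ii) turns it into a stable matching of~$I$ that is at least as large.
\end{proof}

A graph class has \emph{strongly sublinear separators} if, for some $\xi>0$, its $n$-vertex graphs have balanced separators of size $O(n^{1-\xi})$.
Dvo\v{r}\'ak and Norin~\cite{DN} showed that every subgraph-closed class with this property has polynomial expansion.
In particular, the order of a clique model of depth~$r$ in such a class is bounded by a polynomial in~$r$.
Theorem~\ref{thm:rooted} thus yields the following.

\begin{corollary}
\maxSMTI admits an efficient PTAS on every subgraph-closed class of acceptability graphs with strongly sublinear separators.
\end{corollary}

\section{Classification of Minor-Monotone Parameters}
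We now show that, unless $\mathsf{P}=\mathsf{NP}$, the schemes for $h$ and $h^*$ cover every minor-monotone parameter for which a scheme exists.

\begin{theorem}\label{thm:class}
Assume $\mathsf{P}\neq\mathsf{NP}$, and let $p$ be a minor-monotone parameter.
The following are equivalent.
\begin{compactenum}[(i)]
\item \maxSMTI admits an \fptas with respect to~$p$.
\item For every fixed~$k$, \maxSMTI admits a PTAS on the instances with $p\le k$.
\item There is a function~$g$ such that $h\le g(p)$ for all marked graphs.
\end{compactenum}
The same equivalence holds for \maxHRT with $h^*$ in place of~$h$.
In both cases, the function in the running time of~(i) is computable whenever $g$ is.
\end{theorem}

\begin{proof}
Statement (iii) implies (i) by Theorem~\ref{thm:rooted} for \maxSMTI and by Theorem~\ref{thm:minor} for \maxHRT.
Clearly, (i) implies (ii).

Suppose that (iii) fails for~$h$.
Then there is a~$k$ such that $h$ is unbounded on the marked graphs with $p\le k$.
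By monotonicity, every complete graph with all vertices marked has $p\le k$, and hence so does every marked graph.
Statement~(ii) would then give a PTAS for all instances of \maxSMTI, which implies $\mathsf{P}=\mathsf{NP}$~\cite{HIMY}.

Suppose that (iii) fails for~$h^*$.
Then, for some~$k$, every complete graph with one marked vertex has $p\le k$.
Hence every market with one tied agent has $p\le k$.
Statement~(ii) would give a PTAS for the instances of Theorem~\ref{thm:hard}, which again implies $\mathsf{P}=\mathsf{NP}$.
\end{proof}

\section{Conclusion}
Unless $\mathsf{P}=\mathsf{NP}$, the most general minor-monotone parameter that allows an \fptas is $h$ for \maxSMTI and $h^*$ for \maxHRT.
In particular, the \wone-hardness of these problems for treewidth, treedepth, and feedback vertex number is overcome by giving up an $\eps$-fraction of the size, while stability and capacities are respected exactly.

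Our results concern two-sided markets and the size objective, and they leave three questions open.
Does \maxHRT, like \maxSMTI, have a PTAS on every subgraph-closed class with strongly sublinear separators?
Can the running time of Theorem~\ref{thm:tw} be reduced to $(1/\eps)^{O(\tw)}n^{O(1)}$?
Can the classification be extended to parameters that are monotone only under taking subgraphs?

\end{document}
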